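\documentclass[journal,english,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newcommand{\Co}{\operatorname{Co}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{An Elementary Proof of the Local Pooling Guarantee for Greedy Link Scheduling and Power Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider greedy link scheduling under average power constraints in single-hop wireless networks with binary interference, static channels, and finitely many power levels, including zero. Sridharan and Koksal showed by fluid limits that their scheduler, GECS, stabilizes a fraction of the power constrained stability region given by the Local Pooling Factor (LPF). We give an elementary proof of this theorem. For arrival rates in that fraction of the region, a pigeonhole argument shows that a large backlog must have been larger at an earlier time. Induction then bounds the backlog on every sample path in terms of its initial value and the burstiness of the input. For i.i.d.\ input with finite means, the law of large numbers turns this bound into stability: the queues grow sublinearly, are bounded in probability, and return to a bounded set in finite mean time, and the power constraints are met.
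\end{abstract}

\section{Introduction}

Greedy schedulers are a practical substitute for Max-weight scheduling, which is hard to compute in most wireless networks. Sridharan and Koksal \cite{SK} extended them to networks in which each link has an average power budget. Their Greedy Energy Constrained Scheduler (GECS) ranks each link by the backlogs in its packet queue and in a virtual power queue. Their main theorem states that GECS stabilizes the power constrained stability region scaled by the Local Pooling Factor (LPF) of the network graph. In this paper, we prove that theorem directly on the slotted system, in the same model and for the same arrival rates.

The difficulty can be seen with two interfering links that have equal backlogs. Only one of them is served, so the larger backlog may grow in the next slot, however light the load. Local pooling promises only that, while a set of links has priority, \emph{some} link in the set loses backlog. Looking forward in time, this does not control the maximum, since another link may gain. Looking backward, it does. If a link is close to the maximum now and has recently lost backlog, then the maximum used to be higher. It therefore suffices to find a set of links, all close to the maximum, that has had priority for a long time. The pigeonhole principle supplies one.

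Previous proofs of local pooling guarantees that we know of use fluid limits. Dimakis and Walrand \cite{DW} introduced local pooling for Longest Queue First (LQF) scheduling, and Joo, Lin and Shroff \cite{JLS} introduced the LPF. Li, Boyaci and Xia \cite{LBX} and Li and Negi \cite{LN} describe further stability regions of LQF by the same method. The proof for GECS in \cite{SK} constructs a fluid limit, differentiates it, and uses the derivatives to resolve ties, first among links and then among power levels. It describes the limiting service rates by an argument for which it refers to \cite{JLS}, and it returns to the stochastic system through the stability theorem of Dai \cite{Dai}. None of these steps is needed here. We use one deterministic lemma, an induction on time, and the law of large numbers.

Several of our ingredients come from earlier work. The Lyapunov function and the comparison of the greedy power choice with a feasible time sharing are from \cite{SK}. Virtual power queues and their quadratic drift estimate are due to Neely \cite{Neely}. The observation that a greedy schedule is maximal on a set of dominant links underlies \cite{DW,JLS}, and \cite{LN} uses the gap below the longest queues in the fluid limit. Pigeonholing over scales is a standard device in analysis. Burstiness constraints go back to Cruz \cite{Cruz}, and Sharifnassab, Tsitsiklis and Golestani \cite{STG} bound the fluctuations of Max-weight by the cumulative deviations of its input. Our contribution is the backward argument, and the sample path bound for GECS that it gives.

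Section II sets up the model and Section III recalls GECS. Section IV states the results, which are proved in the Appendix.

\section{System Model}\label{sec:model}

We use the model of \cite{SK}. The network graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ has $n$ links, each carrying single-hop traffic. Interference is a symmetric relation between distinct links, and interfering links cannot transmit in the same slot. Link $l$ chooses its power from a finite set $\mathcal{P}_l\subset[0,\infty)$ that contains $0$. Power $P$ gives rate $f_l^{-1}(P)\geq0$, which vanishes exactly when $P=0$. The largest power and rate are $P_l^{max}$ and $c_l^{max}$. A power vector is \emph{feasible} if no two links with positive power interfere.

Link $l$ has an average power budget $P_l^{av}$. The stability region $\Lambda_{P^{av}}$ consists of the vectors $\vec\lambda\succeq0$ for which some sequence of feasible power vectors has long run average rates $\bar r$ and powers $\bar P$ with
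\[
\bar r\succ\vec\lambda\qquad\text{and}\qquad\bar P\preceq\vec P^{av}.
\]
Here $\succ$ means strict inequality in every component.

In slot $t=0,1,\dots$, link $l$ uses power $P_l(t)$ and is offered service $S_l(t)=f_l^{-1}(P_l(t))$. Its packet queue and virtual power queue evolve as
\begin{equation}\label{eq:dyn}
\begin{split}
Q_l(t+1)&=[Q_l(t)-S_l(t)]^++A_l(t),\\
U_l(t+1)&=[U_l(t)-D_l(t)]^++P_l(t).
\end{split}
\end{equation}
We call the nonnegative arrivals $A_l(t)$ and virtual departures $D_l(t)$ the \emph{input}. The input vectors of different slots are i.i.d., with finite means $\E A_l(t)=\lambda_l$ and $\E D_l(t)=P_l^{av}$. No higher moments are assumed. With $\|\cdot\|$ the Euclidean norm, we write
\begin{gather*}
X_l(t)=(Q_l(t),U_l(t)),\qquad R_l(t)=\|X_l(t)\|,\\
M(t)=\max_{l\in\mathcal{E}}R_l(t).
\end{gather*}

Several notions of stability are in use, and \cite{SK} does not fix one. We say that a policy \emph{stabilizes} $\vec\lambda$ if all of the following hold from every initial state.
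\begin{itemize}
\item[(a)] Almost surely, $M(t)/t\to0$ and, for every link $l$, $\limsup_T\frac1T\sum_{t<T}P_l(t)\le P_l^{av}$.
\item[(b)] $\sup_t\Pr(M(t)>x)\to0$ as $x\to\infty$.
\item[(c)] The first time $t\ge1$ with $M(t)\le B$ has mean at most $B'(1+M(0))$, where the constants $B,B'$ do not depend on the initial state.
\end{itemize}

Property (c) is the recurrence estimate that the fluid method delivers. When the queues form a Markov chain whose bounded sets are petite, it gives positive Harris recurrence. Indeed, a chain has that property if some petite set is reached almost surely from every state and has uniformly bounded mean return time \cite{MT}. Petiteness is also required in \cite{Dai}, where it comes from assumptions on the arrivals. It holds, for instance, for an irreducible chain with integer queue lengths.

\section{Greedy Energy Constrained Scheduler (GECS)}

In each slot, GECS starts from $Z=\mathcal{E}$ and proceeds as follows.
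\begin{itemize}
\item[(1)] Select a link $l\in Z$ with the largest $Q_l^2+U_l^2$, that is, with the largest $R_l$.
\item[(2)] Give it a power level that attains $g_l(Q_l,U_l)$, where
\[
g_l(q,u)=\max_{P\in\mathcal{P}_l}\{qf_l^{-1}(P)-uP\}\ge0 .
\]
\item[(3)] Delete $l$ and the links that interfere with it from $Z$.
\item[(4)] Repeat until $Z$ is empty. Links that were never selected get power $0$.
\end{itemize}
Ties may be broken by any rule that does not look at future input. In the worked example of \cite{SK}, a link selected with power $0$ is deleted alone and does not block its neighbors. Our proof covers both conventions.

\begin{example}
Take two interfering links with power levels $\{0,1\}$ and rates $\{0,1\}$, and let $X_1=(3,6)$ and $X_2=(4,1)$. Link $1$ is selected first and takes power $0$. Under step (3) as written, the slot is idle. Under the other convention, link $2$ transmits.
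\end{example}

Let $a_l(t)=1$ if link $l$ is selected in slot $t$, and $a_l(t)=0$ otherwise. For nonempty $L\subseteq\mathcal{E}$, let $\mathcal{M}_L$ be the set of indicator vectors of the maximal non-interfering subsets of $L$. We use only two properties of GECS. The first restates step (2):
\begin{equation}\label{eq:power}
Q_l(t)S_l(t)-U_l(t)P_l(t)=a_l(t)\,g_l(X_l(t)).
\end{equation}
The second is the following.
\begin{itemize}
\item[(G)] Suppose that $R_l(t)>R_k(t)$ for all $l\in L$ and $k\notin L$, and that no link of $L$ is selected with power $0$ in slot $t$. Then $\vec a(t)|_L\in\mathcal{M}_L$.
\end{itemize}
To see this, note that the selected links of $L$ all transmit, so they do not interfere. Any other link of $L$ was deleted by a selected neighbor whose $R$ is at least as large, and that neighbor lies in $L$.

\section{Performance Characterization}

We first recall the LPF \cite{JLS,LBX}. Convex hulls are denoted by $\Co$.

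\begin{defn}\label{def:lpf}
A nonempty set $L\subseteq\mathcal{E}$ satisfies \emph{$\sigma$-local pooling} if for all $\vec\mu,\vec\nu\in\Co(\mathcal{M}_L)$ some $l\in L$ has $\sigma\mu_l\le\nu_l$. The LPF $\sigma^*$ is the supremum of the $\sigma$ for which every nonempty $L$ satisfies $\sigma$-local pooling.\footnote{The definition printed in \cite{SK} has this inequality reversed, which would make the supremum infinite. We use the standard definition, which is the one that \cite{SK} cites and applies.}
\end{defn}

Every $\vec\nu\in\Co(\mathcal{M}_L)$ has a component of at least $1/n$, so $\sigma^*\ge1/n$. Taking $L$ to be a single link shows that $\sigma^*\le1$.

\begin{thm}[{\cite[Theorem 3]{SK}}]\label{thm:main}
In the model of Section \ref{sec:model}, GECS stabilizes every $\vec\lambda\in\sigma^*\Lambda_{P^{av}}$.
\end{thm}

We derive the theorem from a statement that involves no probability. Define the \emph{burstiness} of the input on a block of consecutive slots as the least positive integer $b$ such that
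\begin{equation}\label{eq:burst}
\Big|\sum_{\tau\in J}(A_l(\tau)-\lambda_l)\Big|+\Big|\sum_{\tau\in J}(D_l(\tau)-P_l^{av})\Big|\le b
\end{equation}
for every link $l$ and every interval $J$ in the block.

\begin{prop}\label{prop:path}
Let $\vec\lambda\in\sigma^*\Lambda_{P^{av}}$. There are constants $\eps,K>0$, depending only on the network, $\vec P^{av}$ and $\vec\lambda$, with the following property. For any initial state and any nonnegative input with burstiness $b$ on the slots $0,\dots,T-1$, GECS satisfies
\begin{equation}\label{eq:path}
M(t)\le[M(0)-\eps t]^++Kb,\qquad0\le t\le T.
\end{equation}
\end{prop}

Both proofs are in Appendix A. Inequality \eqref{eq:path} says that $M$, observed every $T$ slots, is dominated by a single-server queue that receives $Kb$ units of work per block and serves $\eps T$. For i.i.d.\ input, $b=o(T)$, so that queue is underloaded once $T$ is large. The proposition also shows that, at these arrival rates, the queues stay bounded under any input of bounded burstiness, even one chosen by an adversary. Our constant $K$ is explicit but exponential in $n$, and we do not claim that it is sharp.

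\section{Conclusion}

We proved the LPF guarantee for GECS by following the largest backlog backward in time. The argument works on the queues themselves, needs only first moments of the i.i.d.\ input, and yields a sample path bound along the way. It would be interesting to know for which network graphs the constant in that bound can be made polynomial in the number of links.

\appendices
\section{Proof of Theorem \ref{thm:main} and Proposition \ref{prop:path}}

We begin by recording what the hypothesis on $\vec\lambda$ provides. Take a sequence of feasible power vectors with averages $\bar r\succ\vec\lambda/\sigma^*$ and $\bar P\preceq\vec P^{av}$. Let $\vec\mu$ be a limit point of the running averages of its $0$--$1$ activation vectors. For $q,u\ge0$, the quantity $qf_l^{-1}(P_l)-uP_l$ is at most $g_l(q,u)$ when $l$ is active, and is $0$ otherwise. Averaging gives $q\bar r_l-u\bar P_l\le\mu_lg_l(q,u)$.

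Fix $0<\sigma<\sigma^*$ with $\sigma\bar r\succ\vec\lambda$. Since $\bar r_l>0$ forces $\bar P_l>0$, we also have $\sigma\bar P\prec\vec P^{av}$. Let $3\eps>0$ be the least of the numbers $\sigma\bar r_l-\lambda_l$ and $P_l^{av}-\sigma\bar P_l$. Then, for all $l$ and all $q,u\ge0$,
\begin{equation}\label{eq:slack}
q\lambda_l-uP_l^{av}\le\sigma\mu_l\,g_l(q,u)-3\eps\|(q,u)\|.
\end{equation}
Every non-interfering subset of $L$ extends to a maximal one, so $\vec\mu|_L$ is dominated by an element of $\Co(\mathcal{M}_L)$. Definition \ref{def:lpf} therefore gives
\begin{equation}\label{eq:pool}
\vec\nu\in\Co(\mathcal{M}_L)\ \Longrightarrow\ \sigma\mu_l\le\nu_l\text{ for some }l\in L.
\end{equation}

We use the constants
\begin{gather*}
C=1+\max_l\,(\lambda_l+P_l^{av}+c_l^{max}+P_l^{max}),\\
N=\lceil4C^2/\eps\rceil,\qquad H=2N^{2n},\qquad K=2CH.
\end{gather*}
Note that $3\eps\le C$, and hence $N\ge12C$. Put $y_l(\tau)=A_l(\tau)+D_l(\tau)+c_l^{max}+P_l^{max}$. By \eqref{eq:dyn}, $X_l$ moves by at most $y_l(\tau)$ in slot $\tau$. By \eqref{eq:burst}, every interval $J$ in a block of burstiness $b$ has
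\begin{equation}\label{eq:speed}
\sum_{\tau\in J}y_l(\tau)\le C\max\{|J|,b\}.
\end{equation}

\begin{lem}\label{lem:back}
Let the slots $0,\dots,T-1$ have burstiness $b$. If $Hb\le t\le T$ and $M(t)\ge Hb$, then $M(t-s)\ge M(t)+\eps s$ for some integer $s$ with $1\le s\le t$.
\end{lem}

\begin{proof}
\emph{Choosing the window.} At most $n-1$ of the numbers $M(t)-R_l(t)$ are nonzero. So one of the $n$ disjoint intervals $(N^{2j}b,N^{2j+2}b]$, $0\le j<n$, contains none of them. Write that interval as $(s/N,Ns]$, where $s=N^{2j+1}b$. Then $b\le s/N$ and $2Ns\le Hb$, so in particular $s\le t$. Let
\[
W=\{t-s,\dots,t-1\},\quad L=\{l:M(t)-R_l(t)\le s/N\}.
\]
By \eqref{eq:speed}, every link $l$ has
\begin{equation}\label{eq:close}
\|X_l(\tau)-X_l(t)\|\le Cs\qquad(\tau\in W).
\end{equation}
Hence, for $l\in L$, $k\notin L$ and $\tau\in W$,
\[
R_l(\tau)-R_k(\tau)>Ns-s/N-2Cs>0 .
\]
Thus $L$ has priority throughout $W$.

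\emph{Choosing the link.} Let $\nu_l=\frac1s\sum_{\tau\in W}a_l(\tau)$. We claim that some $l\in L$ satisfies
\begin{equation}\label{eq:link}
(\sigma\mu_l-\nu_l)\,g_l(X_l(t))\le C^2s.
\end{equation}
If no link of $L$ is selected with power $0$ during $W$, then $\vec\nu|_L\in\Co(\mathcal{M}_L)$ by (G), and \eqref{eq:pool} gives a link for which the left side is at most $0$. Otherwise $g_l(X_l(\tau))=0$ for some $l\in L$ and $\tau\in W$. Since $g_l$ is $C$-Lipschitz, \eqref{eq:close} gives $g_l(X_l(t))\le C^2s$, and \eqref{eq:link} follows from $\sigma\mu_l\le1$.

\emph{This link has lost backlog.} Fix such a link and drop its index. Let $\rho=R(t)$, so that $\rho\ge M(t)-s/N\ge Ns$. The function
\[
F_\tau(q,u)=qA(\tau)-uD(\tau)-a(\tau)g(q,u)
\]
is $y(\tau)$-Lipschitz. Apply to both queues the inequality
\[
([x-v]^++w)^2\le x^2+2x(w-v)+v^2+w^2,
\]
valid for $x,v,w\ge0$. Using \eqref{eq:power}, and then \eqref{eq:close} and $y(\tau)\le Cs$, we get for $\tau\in W$
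\begin{align*}
R(\tau+1)^2-R(\tau)^2&\le2F_\tau(X(\tau))+y(\tau)^2\\
&\le2F_\tau(X(t))+3Cs\,y(\tau).
\end{align*}
With $(q,u)=X(t)$, inequalities \eqref{eq:burst}, \eqref{eq:slack} and \eqref{eq:link} give
\begin{align*}
\sum_{\tau\in W}F_\tau(q,u)&\le s\big(q\lambda-uP^{av}-\nu g(q,u)\big)+\rho b\\
&\le-3\eps\rho s+C^2s^2+\rho b.
\end{align*}
Summing the one-slot estimate over $W$ and using \eqref{eq:speed} therefore yields
\[
R(t-s)^2\ge\rho^2+6\eps\rho s-2\rho b-5C^2s^2 .
\]
Since $2\eps\le C$, $b\le s/N$ and $s\le\rho/N$,
\begin{align*}
R(t-s)^2-(\rho+2\eps s)^2&\ge2\eps\rho s-2\rho b-6C^2s^2\\
&\ge\rho s\,(2\eps-8C^2/N)\ge0 .
\end{align*}
Finally $\rho\ge M(t)-s/N\ge M(t)-\eps s$, and so $M(t-s)\ge\rho+2\eps s\ge M(t)+\eps s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:path}]
We use induction on $t$. If $t<Hb$, then \eqref{eq:speed} gives $M(t)\le M(0)+CHb\le M(0)-\eps t+Kb$. If $M(t)<Hb$, then \eqref{eq:path} is immediate. In the remaining case, Lemma \ref{lem:back} and the induction hypothesis give
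\begin{align*}
M(t)&\le[M(0)-\eps(t-s)]^++Kb-\eps s\\
&\le[M(0)-\eps t]^++Kb.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $b(T)$ be the burstiness of the first $T$ slots. Each sum in \eqref{eq:burst} is a difference of two centered partial sums, so the strong law of large numbers gives $b(T)/T\to0$ almost surely. Moreover,
\[
\frac{b(T)}T\le1+\frac1T\sum_{\tau<T}\sum_l\big(|A_l(\tau)-\lambda_l|+|D_l(\tau)-P_l^{av}|\big).
\]
Averages of identically distributed integrable variables are uniformly integrable, so $\E b(T)/T\to0$ as well.

(a) By \eqref{eq:path}, $M(T)/T\to0$ almost surely. By \eqref{eq:dyn}, $\sum_{t<T}P_l(t)\le U_l(T)+\sum_{t<T}D_l(t)$. Dividing by $T$ gives the power constraint.

For the other two properties, fix $T$ with $K\,\E b(T)\le\eps T/2$. Let $b_k$ be the burstiness of the slots $kT,\dots,(k+1)T-1$, and let $Y_k=[M(kT)-\eps T]^+$. The $b_k$ are i.i.d., and $b_k$ is independent of the history up to time $kT$. Applying \eqref{eq:path} from time $kT$ gives
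\begin{equation}\label{eq:block}
M((k+1)T)\le Y_k+Kb_k.
\end{equation}

(b) We argue as for a single-server queue \cite{Loynes}. By \eqref{eq:block}, $Y_{k+1}\le[Y_k+\xi_k]^+$, where $\xi_k=Kb_k-\eps T$ has negative mean. Hence $Y_k\le Y_0+\max_{0\le j\le k}\sum_{i=j}^{k-1}\xi_i$. Reversing the order of the $\xi_i$ shows that this maximum is stochastically dominated by $\sup_{m\ge0}\sum_{i<m}\xi_i$, which is almost surely finite by the strong law. For $kT\le t<(k+1)T$, \eqref{eq:path} gives $M(t)\le Y_k+\eps T+Kb_k$, and (b) follows.

(c) This is Foster's argument. Let $\kappa$ be the first $k\ge1$ with $M(kT)\le\eps T$. By \eqref{eq:block}, $\E M(T)\le M(0)+\eps T/2$, and while $1\le k<\kappa$ the conditional mean of $M((k+1)T)-M(kT)$ is at most $-\eps T/2$. Summing over $1\le k<\min\{\kappa,m\}$ and using $M\ge0$ gives
\[
\tfrac12\eps T\,\big(\E\min\{\kappa,m\}-1\big)\le M(0)+\tfrac12\eps T.
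\]
Letting $m\to\infty$ gives $\E[\kappa T]\le2T+2M(0)/\eps$, which is (c) with $B=\eps T$.
\end{proof}

\end{document}
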